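# Robust Causal Domain Adaptation with Hidden Confounders: When Is a Confounder Just an Edge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust methods for causal domain adaptation keep the invariant parts of the source distribution and guard against the worst target domain consistent with them. If a shifting mechanism shares a hidden cause with another variable, it is convenient to treat that confounder as a directed edge. We study when this is justified, for finite state spaces and strictly positive source distributions.

For arbitrary causal graphs with independent latent variables, we show that the replacement gives valid worst-case guarantees if and only if the graph avoids two patterns, *leaks* and *loops*. It is exact if the graph also avoids a third pattern, *splits*. In every graph with a leak, a loop, or a split without internal directed edges, discarding the non-invariant part can lose everything. For suitable state spaces, an event then has worst-case target probability almost 0 given one domain, and almost 1 given another domain of the same causal model. This gives a complete criterion for when the invariant parts suffice in two classes of graphs: those in which each stable variable has at most one latent parent, and those without directed edges inside districts.

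**Keywords:** domain adaptation, causal graph, latent confounder, minimax decision making, Bell inequality

## 1. Introduction

In causal domain adaptation, a decision maker learns from a *source domain* and must act in a *target domain* from which no data are available. A causal graph specifies what the two have in common. Variables whose mechanisms may change are called *mutable*, and the others *stable*. The usual advice is to retain only those features of the source distribution that are the same in all domains [13, 16, 18]. If these leave the target distribution undetermined, one chooses the action with the smallest worst-case expected loss [6, 21].

The standard example is due to Subbaswamy et al. [18]. Chest pain ($Z$) depends on lung cancer ($X$) and on aspirin use ($Y$). Smoking, which is not recorded, influences both $X$ and $Y$, and hospitals differ in how they prescribe aspirin. Van Ommen [21] characterizes the worst-case distribution for this problem with an edge $X\to Y$ in place of the confounder, noting in a footnote that the change is immaterial there. General graphs, with latent confounders and several mutable variables, are left open.

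Now add a genetic marker $W$ that affects $X$ and plays no role in prescriptions. The joint effect of aspirin on all stable variables can still be estimated. Yet the prescription policy of the source hospital, the very part we were advised to discard, now restricts what can happen elsewhere. It reveals something about the hidden cause, and every other hospital must work with the same hidden cause. The restriction is a Bell inequality, with the hospital as a measurement setting, and it changes the minimax forecast.

In this paper we identify the graphical structures behind this behaviour, for finite state spaces and strictly positive sources. Theorem 1 characterizes all graphs in which confounders can safely be replaced by edges. Theorem 2 gives conditions under which the replacement is exact, and conditions under which the invariant parts can miss all the information that the source has about an event. These conditions are complementary on two broad classes of graphs (Corollary 3). Section 4 describes the graphs for which exactness remains undecided.

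The closest work is by Jalaldoust, Bellot and Bareinboim [9], who express tight bounds on the target risk as an optimization over latent variable models. Related work exploits partial identification when features and label are confounded [8], or asks when causal bounds reduce to linear programs [2]. Our question is when the optimization over latent models can be removed altogether. Liu et al. [12] and Kühne et al. [10] give conditions under which particular invariant predictors are worst-case optimal, and Xiang [22] studies invariant feature sets with hidden variables. We instead compare the worst-case losses of all decision rules at once.

Rules for replacing a latent variable by edges without changing the distributions possible in a *single* domain were given by Henson et al. [7] and Evans [4]. Our problem involves two domains that share their latent variables, and its answer depends on which variables are mutable. That confounded observations can add information to an experiment is known for counterfactual queries [19]. Here it affects the ordinary risk of a prediction.

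## 2. Problem Definition

Let $G$ be a directed acyclic graph with observed variables $V=S\cup M$, where $S$ is stable and $M$ is mutable, and with latent variables that have no parents. We write $\mathrm{pa}(v)$ for the observed parents of $v$. Two distinct observed variables are *confounded*, written $v\leftrightarrow v'$, if they have a common latent parent. The connected components of $V$ under $\leftrightarrow$ are the *districts*. The connected components of $S$ under $\leftrightarrow$ will be called *blocks*.

All state spaces are finite. Those of the observed variables are part of the problem instance and may be singletons. Those of the latent variables are unknown to the decision maker.

A *model* consists of a product distribution $\mu$ on the latent variables and a mechanism $p_s$ for each $s\in S$. A *policy* consists of a mechanism $\pi_m$ for each $m\in M$. Together they define a distribution

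$$P(x)=\sum_u\mu(u)\prod_{s\in S}p_s(x_s\mid x_{\mathrm{pa}(s)},u)\prod_{m\in M}\pi_m(x_m\mid x_{\mathrm{pa}(m)},u),\tag{1}$$

where each mechanism depends on $u$ only through the latent parents of its variable. We call $P$ a *domain* of the model, and a *source* if it is strictly positive. Omitting the policy from Equation (1) gives the *stable kernel* $Q(x)=P(x_S\mid \mathrm{do}(x_M))$, which is common to all domains of the model.

The decision maker knows $G$ and a source $P^0$. The set $\mathcal P(P^0)$ of possible targets consists of all domains of all models that have $P^0$ as a domain. For a real function $\ell$ of the observed variables, put

$$\overline{\mathbf E}[\ell\mid P^0]:=\sup_{P\in\mathcal P(P^0)}\mathbf E_P\,\ell ,$$

and write $\overline{\mathbf P}(E\mid P^0)$ when $\ell$ is the indicator of an event $E$. If $\ell$ is the loss of a decision rule, this is the quantity that a robust decision maker minimizes. Losses with values in $[0,\infty]$ are covered by truncation.

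We say that $G$ satisfies the *invariance principle* if, for all state spaces, any two sources $P^1,P^2$ of a common model satisfy $\overline{\mathbf E}[\,\cdot\mid P^1]=\overline{\mathbf E}[\,\cdot\mid P^2]$. This makes precise the idea that only the invariant parts of a source matter.

### 2.1. The Edge Game

Let $G^+$ be the directed graph on $V$ obtained by adding an edge $s\to m$ whenever $s\in S$ and $m\in M$ are confounded, and then dropping the latent variables. Write $\mathrm{pa}^+(m)$ for the parents of $m$ in $G^+$. If $G^+$ is acyclic, fix a topological order of it and define

$$Q^0(x):=\prod_{s\in S}P^0(x_s\mid x_{<s}).$$

In the *edge game*, an adversary chooses a function $f_m$ for each mutable variable, which gives the distribution

$$P_f(x):=Q^0(x)\prod_{m\in M}\mathbf 1\{x_m=f_m(x_{\mathrm{pa}^+(m)})\}.\tag{2}$$

Put $\mathbf E^{\rm edge}[\ell\mid P^0]:=\max_f\mathbf E_{P_f}\ell$. Randomized choices give the same maximum. This game contains no latent variables, and for the lung cancer graph it is the game of [21].

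### 2.2. Leaks, Loops and Splits

In the following definitions, $m$ and the $a_i$ are mutable, while $w$, $s$ and the $s_i$ are stable.

A **leak** is a path of distinct variables

$$w\;\ast\!\!\to a_1\to\dots\to a_k\to s_1\leftrightarrow\dots\leftrightarrow s_j\leftrightarrow m\qquad(k\ge0,\ j\ge1),$$

such that none of $w,a_1,\dots,a_k$ is in $\mathrm{pa}^+(m)$. The first edge may be $\to$ or $\leftrightarrow$, and it ends in $s_1$ if $k=0$. So a block confounded with $m$ responds to something that $m$ cannot see.

A **loop** is a cycle

$$m\to a_1\to\dots\to a_k\to s\leftrightarrow m\qquad(k\ge0).$$

A **split** consists of a pair $s\leftrightarrow m$ with $s\notin\mathrm{pa}(m)$, and a set $F\subseteq V$ containing $s$, such that $F$ has a common latent parent but $F\cup\{m\}$ does not. It is **plain** if no directed edge joins two members of $F\cup\{m\}$.

The lung cancer graph has none of these patterns. The genetic marker creates the leak $W\to X\leftrightarrow Y$, which disappears if $W$ is also a parent of $Y$. A simple plain split is $m\leftrightarrow s\leftrightarrow m'$ with two different latent variables.

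## 3. Results

Our first result determines when a guarantee computed in the edge game can be trusted. Its proof is in Appendix A.

**Theorem 1 (Validity of the edge game)** *For every graph $G$ as in Section 2, the following are equivalent:*

*(i) $G$ has no leak and no loop;*

*(ii) $G^+$ is acyclic, and $\overline{\mathbf E}[\ell\mid P^0]\le\mathbf E^{\rm edge}[\ell\mid P^0]$ for all finite state spaces, all sources $P^0$ and all $\ell$.*

*In that case, $Q^0$ is the stable kernel of every model that has $P^0$ as a domain.*

Condition (i) can be checked in polynomial time by graph search (Lemma 4). Adding edges into mutable variables can only enlarge $\mathcal P(P^0)$. So Theorem 1 also gives valid bounds whenever such additions produce an acyclic graph satisfying (i).

The second result, proved in Appendix B, concerns the information that is lost by ignoring the source policy.

**Theorem 2 (The source policy is irrelevant or decisive)** *Let $G$ be any graph as in Section 2.*

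*(i) If $G$ has no leak, no loop and no split, then for all finite state spaces, all sources $P^0$ and all $\ell$,*

$$\overline{\mathbf E}[\ell\mid P^0]=\mathbf E^{\rm edge}[\ell\mid P^0].\tag{3}$$

*(ii) If $G$ has a leak, a loop or a plain split, then for every $\varepsilon>0$ there are finite state spaces, two sources $P^1,P^2$ of one model, and an event $E$ with*

$$\overline{\mathbf P}(E\mid P^1)\le\varepsilon,\qquad \overline{\mathbf P}(E\mid P^2)\ge1-\varepsilon .\tag{4}$$

**Corollary 3 (Complete criterion)** *Suppose that each stable variable has at most one latent parent, or that no directed edge joins two variables of the same district. Then the following are equivalent:*

*(a) $G$ has no leak, no loop and no split;*

*(b) $G^+$ is acyclic and Equation (3) always holds;*

*(c) $G$ satisfies the invariance principle.*

Indeed, (a) implies (b) by Theorem 2(i). If (b) holds, then $Q^0=Q$ by Theorem 1, which gives (c). Under the first hypothesis there are no splits, and under the second all splits are plain, so (c) implies (a) by Theorem 2(ii).

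The first hypothesis covers every acyclic directed mixed graph, provided that no independence is assumed among the confounders within a district. Each district then has a single latent parent.

In case (i) of Theorem 2, the confounded problem and the edge game have the same minimax rules, for every choice of features and loss function. The proof also shows that further sources from the same model cannot improve any guarantee.

In case (ii), no method based only on invariant quantities can always be close to minimax. Such a method gives the same forecast $q$ for the event $E$ after seeing $P^1$ as after seeing $P^2$. The Brier loss is $2(1-q)^2$ if $E$ occurs and $2q^2$ otherwise. Compare with the forecast $0$ given $P^1$, and with the forecast $\frac12$ given $P^2$. For one of the two sources, the worst-case loss of $q$ exceeds the minimax loss by at least

$$\max\{2q^2,\ 2(1-q)^2-\tfrac12\}-4\varepsilon\ \ge\ \tfrac9{32}-4\varepsilon .$$

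This happens even when $Q$ is identified, as it is for $W\to X\leftrightarrow Y$. In all our constructions, the *uninformative* source $P^2$ is the one whose mutable variables are assigned uniformly at random.

We illustrate the effect of a leak with the marker example. The graph has $W\to X\leftrightarrow Y$, and $Z$ is a child of the other three variables. Let $W$ and $X$ be independent fair bits, and let

$$P(Z=1\mid W,X,Y)=\begin{cases}\frac12&\text{if }Y=X\oplus W;\\ 1&\text{otherwise.}\end{cases}$$

For each value of $W$, this is the numerical example of [21], up to relabelling $Y$. Suppose that $P^0(Y=X\mid W,X)=\theta\in[\frac12,1)$ in the source hospital. All values of $(W,X,Y)$ then occur, so the mechanism of $Z$ is identified despite its zeros.

Every target satisfies

$$\alpha:=P(Y=X\oplus W)\le\tfrac32-\theta .\tag{5}$$

To see this, fix the latent variable and the noise of $X$ and of both policies. Then $X$ is a function $r(W)$, and the two policies choose constants $y$ and $y'$. The equations $r(w)=y$ and $r(w)=y'\oplus w$ hold together for at most one $w$, so $\theta+\alpha\le\frac32$. This is the inequality of Clauser et al. [3].

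The bound is attained. Let $X=c\oplus dW$ for independent latent bits $c$ and $d$, with $c$ fair and $P(d=0)=2\theta-1$. Let the source policy choose $Y=c$ when $d=0$, and the target policy choose $Y=c$ when $d=1$. Both toss a fair coin otherwise. Mixing in more coin tosses gives every $\alpha\in[\frac12,\frac32-\theta]$, with the event $Y=X\oplus W$ independent of $(W,X)$.

Consider the rule that forecasts $X=Y\oplus W$ with probability $1$ if $Z=0$, and with probability $q$ if $Z=1$. Its expected Brier and logarithmic losses are

$$\alpha(1-q)^2+2(1-\alpha)q^2\qquad\text{and}\qquad-\tfrac\alpha2\log q-(1-\alpha)\log(1-q).$$

These are constant in $\alpha$ at $q_L=\sqrt2-1$ and $q_L=(3-\sqrt5)/2$ respectively, and increasing in $\alpha$ for smaller $q$. The rule is the best response to the target just constructed when $\alpha=2q/(1+q)$. So there is a saddle point at

$$q^*=\min\Big\{q_L,\ \frac{3-2\theta}{1+2\theta}\Big\}.$$

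Table 1 gives some values. Its first column contains the forecasts found in [21], and the stable kernel is the same in all columns.

Table 1: The minimax forecast $q^*$ depends on the source policy.

| | $\theta=0.5$ | $\theta=0.93$ | $\theta=0.99$ |
|---|---|---|---|
| Brier loss | 0.414 | 0.399 | 0.342 |
| Logarithmic loss | 0.382 | 0.382 | 0.342 |

## 4. Conclusion

For finite state spaces and positive sources, we characterized the graphs in which hidden confounders of mutable variables can safely be treated as edges. In the two classes of Corollary 3, the invariant parts of the source suffice exactly when this replacement is exact. In all other graphs of these classes, the source policy can move a worst-case probability from almost 1 to almost 0.

We did not decide exactness, or the invariance principle, for graphs that have splits but no leak, loop or plain split. Theorem 1 still gives a valid bound there. Deciding exactness would require solving a different problem, as the following construction shows.

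Take a graph $H$ with only stable variables, each of which has a private latent parent. Obtain $H_0$ by deleting some of the other latent variables. Add to $H$ a mutable variable $Y$ whose parents are the latent variables of $H_0$. In the edge game, $Y$ may copy all other variables. A model can achieve this precisely when their distribution can be generated by $H_0$. So one must decide when deleting latent variables preserves the set of observable distributions. We know of no general solution to that problem; see [1].

## Appendix A. Proof of Theorem 1

We write each mechanism as a structural equation with an independent finite noise variable. For $A\subseteq V$, let $Q_A$ be Equation (1) with only the factors of $A$ retained. Then $Q_A=P(x_A)$ for an initial segment $A$ of a topological order. Also, $Q_{A\cup B}=Q_AQ_B$ if $A$ and $B$ are disjoint and share no latent parent [20]. A block is *confounded with $m$* if one of its members is.

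**Lemma 4** *$G$ has no leak and no loop if and only if $G^+$ is acyclic and the following hold for each $m\in M$ and each block $K$ confounded with $m$:*

*(a) $K\subseteq\mathrm{pa}^+(m)$;*

*(b) $G^+$ has no path $w\to a_1\to\dots\to a_k\to s$ with $k\ge0$, $s\in K$, $w$ stable, all $a_i$ mutable, and $w,a_1,\dots,a_k\notin\mathrm{pa}^+(m)$.*

**Proof.** A loop gives a cycle in $G^+$, and a leak violates (a) or (b).

Conversely, suppose there is no leak and no loop. A shortest directed cycle of $G^+$ would contain an edge $s\to m$ that is not in $G$, so $s\leftrightarrow m$. By minimality, $s$ would be the only member of $\mathrm{pa}^+(m)$ on the cycle. Edges of $G^+$ that leave a mutable variable or enter a stable one belong to $G$. So if $s$ is the only stable variable on the cycle, the cycle is a loop. Otherwise, the part from the last stable variable before $s$ up to $m$ is a leak. Hence $G^+$ is acyclic.

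If $w\in K\setminus\mathrm{pa}^+(m)$, a $\leftrightarrow$-path from $w$ through $K$ to $m$ is a leak. This proves (a). For a path as in (b), part (a) gives $w\notin K$. Moreover, $m$ is not among the $a_i$, since $s\to m$ would close a cycle. Continuing from $s$ through $K$ to $m$ therefore gives a leak. ■

**Proof of Theorem 1.** Assume (i), and consider any model that has $P^0$ as a domain.

*The stable kernel is identified.* Let $s$ lie in a block $K$, and let $A$ be the initial segment of the order of $G^+$ that ends at $s$. By Lemma 4(a), no mutable variable in $A$ is confounded with $K$. Hence $Q_A=Q_{A\cap K}Q_{A\setminus K}$, and likewise for $A\setminus\{s\}$. It follows that

$$P^0(x_s\mid x_{<s})=Q_{A\cap K}(x)\big/Q_{(A\cap K)\setminus\{s\}}(x).$$

The product over $s\in K$ telescopes to $Q_K$, so $Q^0=\prod_KQ_K=Q$.

*Every domain is a mixture of the $P_f$.* Condition on the noise of the mutable variables and on the latent variables without stable children. This leaves $Q$ unchanged, so it suffices to treat policies of the form $x_m=g_m(x_{\mathrm{pa}(m)},(u_K)_K)$. Here $u_K$ denotes the latent parents of $K$, and $K$ ranges over the blocks confounded with $m$.

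Write $\bar K=K\cup\mathrm{pa}(K)$. Since $Q_K>0$, we can define a distribution on $u_K$ by

$$\nu_K(u_K\mid x_{\bar K}):=\frac{\mu(u_K)\prod_{s\in K}p_s(x_s\mid x_{\mathrm{pa}(s)},u_K)}{Q_K(x)}.$$

For every block and every value $x_{\bar K}$, independently draw $\tau_K(x_{\bar K})$ from this distribution. Equation (1) becomes

$$P(x)=\mathbf E_\tau\Big[Q^0(x)\prod_{m\in M}\mathbf 1\big\{x_m=g_m\big(x_{\mathrm{pa}(m)},(\tau_K(x_{\bar K}))_K\big)\big\}\Big].\tag{6}$$

Fix $\tau$. By Lemma 4(a), all arguments in the equation for $m$ precede $m$. We rewrite these equations in order, without changing their common set of solutions.

Suppose that each earlier mutable $a$ already has an equation $x_a=f_a(x_{\mathrm{pa}^+(a)})$. In the equation for $m$, repeatedly substitute $f_a$ for any mutable argument $a\notin\mathrm{pa}^+(m)$. This terminates because $G^+$ is acyclic. By Lemma 4(b), no stable argument outside $\mathrm{pa}^+(m)$ ever occurs. We end with an equation $x_m=f_m(x_{\mathrm{pa}^+(m)})$. So Equation (6) is a mixture of distributions of the form (2), which proves (ii).

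For the converse we need two devices, which are also used in Appendix B.

- *Restriction.* Giving every variable outside a set $A$ a single value reduces the problem to the graph induced on $A$ and the latent variables.
- *Shares.* Let $A$ be connected under $\leftrightarrow$, and orient a spanning tree of it. For each tree edge, store an independent uniform element of $\mathbf Z_N$ in a common latent parent of its ends. Let $\eta_v$ be the sum over the edges entering $v$ minus the sum over those leaving $v$. Then $v$ can compute its *share* $\eta_v$, and $(\eta_v)_{v\in A}$ is uniform on the vectors with sum zero. Every proper subfamily is therefore independent and uniform.

If $G$ has a loop, then $G^+$ is cyclic and (ii) fails. Suppose that $G^+$ is acyclic and $G$ has a leak. Restrict to the leak. Let $w$ and the $a_i$ take values in $\mathbf Z_N^2$, and let $m$ and the $s_i$ take values in $\mathbf Z_N$.

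For $d\in\{1,2\}$, define *leak model $d$* as follows. The value of $w$ is uniform. If the first edge of the leak is $\leftrightarrow$, this value is stored in the corresponding latent variable, so in either case the successor of $w$ can read it. Independently take shares $\eta$ for $\{s_1,\dots,s_j,m\}$, and put

$$x_{s_1}=\eta_{s_1}+t_d,\qquad x_{s_i}=\eta_{s_i}\quad(i\ge2),$$

where $(t_1,t_2)$ is the value of the predecessor of $s_1$ on the leak. In the *informed policy*, each $a_i$ copies its predecessor and $x_m=\eta_m$. Under this policy, model $d$ gives probability 1 to

$$E_d:=\Big\{x_{a_i}=x_w\text{ for all }i,\quad x_m+\sum_ix_{s_i}=(x_w)_d\Big\}.\tag{7}$$

Both models have a uniform stable kernel. So both have the uniform distribution $P^2$ as a source, and $\overline{\mathbf P}(E_2\mid P^2)=1$.

In the edge game for $P^2$, we have $Q^0=N^{-j-2}$, and $x_m$ is a function of $x_{s_1},\dots,x_{s_j}$. At most $N^{j+1}$ points of $E_2$ are consistent with that function. Hence $P_f(E_2)\le1/N$ for every $f$, and (ii) fails for $N\ge2$. ■

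## Appendix B. Proof of Theorem 2

**Proof of part (i).** By Theorem 1, it suffices to show that every $P_f$ belongs to $\mathcal P(P^0)$.

Take any model that has $P^0$ as a domain. As long as the children of one latent variable are all children of another, merge the first into the second. Also move the noise of each stable variable that has a latent parent into one such parent. Neither operation loses any domain or changes $Q=Q^0$. Because there are no splits, whenever a stable $s\notin\mathrm{pa}(m)$ is confounded with $m$, all latent parents of $s$ are now parents of $m$.

Starting from the expression $f_m(x_{\mathrm{pa}^+(m)})$, repeatedly replace arguments outside $\mathrm{pa}(m)$ as follows:

- replace a stable variable confounded with $m$ by its structural equation;
- replace a mutable variable $a$ by $f_a(x_{\mathrm{pa}^+(a)})$.

(The second step uses the idea of implied variables from [11].) The process moves backwards in $G^+$, so it terminates. It never meets a stable $w\notin\mathrm{pa}^+(m)$. Otherwise, following the substitutions forward from $w$ to the next stable variable would give a path excluded by Lemma 4(b).

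The result is a function of the observed and latent parents of $m$, so these functions form a policy in $G$. For each value of the latent variables, the stable equations and the equations $x_m=f_m(x_{\mathrm{pa}^+(m)})$ have a unique common solution. This solution also satisfies the equations of the new policy, so it is the outcome under that policy. Its distribution is $P_f$. ■

**Proof of part (ii).** Restrict to a shortest leak, a shortest loop or a plain split. Let $n$ be the number of remaining observed variables. We choose $N$ large, and then $\delta>0$ small. To *blur* a mechanism is to replace its output, independently with probability $\delta$, by a uniform value.

In each case below, $P^1$ and $P^2$ are sources of "model 1", and $P^2$ has independent uniform mutable variables. A second model shows that $\overline{\mathbf P}(E\mid P^2)$ is large.

A *hedge* consists of a block $K$ and a $\leftrightarrow$-connected set $A\supsetneq K$ in which each variable outside $K$ has a child in $A$. Since $K$ is a block, $A$ contains a mutable variable.

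If there is no hedge, every source determines $Q_K$ for every block $K$ [17, 20]. To recall the argument, start from $Q_V$ and alternate two operations. The first sums out a variable outside $K$ that has no remaining child. The second passes to the remaining district containing $K$, by a telescoping product as in Appendix A. This ends at $K$ or at a hedge.

*Case 1: the restricted graph has a hedge.* We use the parity construction of Shpitser and Pearl [17]. Restrict further to $A$, with all values in $\mathbf Z_N$. Let $\nu$ be a blurred zero, and fix $s_0\in K$.

In model 1, the members of $K$ equal their shares for $K$, except that $\nu$ is added at $s_0$. The other stable variables are independent and uniform. In $P^1$, each mutable variable is a blurred zero. Put

$$E=\Big\{x_M=0,\ \sum_{s\in K}x_s\ne0\Big\}.$$

In any model, every domain satisfies $P(x_S,0)\le Q(x_S,0)$, and $Q(\cdot,0)$ is a probability distribution. Hence

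$$\overline{\mathbf P}(E\mid P^1)\le1-P^1\Big(x_M=0,\ \sum_{s\in K}x_s=0\Big)\le n\delta .$$

For model 2, take shares $\eta$ for $A$, and let each variable outside $K$ pick one child in $A$. Define mechanisms for all variables by

$$x_v=\eta_v+\sum_{c\text{ picks }v}x_c,$$

again adding $\nu$ at $s_0$. Summing these equations gives $\sum_Kx_s=\nu$. For fixed $\nu$ the map $\eta\mapsto x$ is injective, so $x$ is uniform subject to this constraint. This domain is therefore $P^2$.

Under the policy $x_M=0$, we get instead $\sum_Kx_s=\nu+\sum_{v\in B}\eta_v$. Here $B$ consists of $K$ and the stable variables whose chain of picks reaches $K$ without meeting $M$. It is a nonempty proper subset of $A$, so this sum is uniform. Thus $\overline{\mathbf P}(E\mid P^2)\ge1-1/N$.

*Case 2: a leak, and no hedge.* Use the leak models of Appendix A. Let $P^1$ arise from model 1 by blurring each mechanism of the informed policy. Then $P^1(E_1)\ge1-n\delta$ and $\overline{\mathbf P}(E_2\mid P^2)=1$. It suffices to show that every $P\in\mathcal P(P^1)$ satisfies

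$$P^1(E_1)+P(E_2)\le1+N^{-1/2}.\tag{8}$$

As in information causality [14], the reason is that one symbol cannot convey two.

Take a model with a source policy producing $P^1$ and a target policy producing $P$. Let $\zeta$ consist of the latent parents and the noise of $w$. Let $\xi$ consist of all other latent and noise variables, including the noise of both policies. Then $\zeta$ and $\xi$ are independent.

Since the leak is shortest, none of $s_2,\dots,s_j,m$ is confounded with $w$ or has a parent among $w,a_1,\dots,a_k$. Since there is no hedge, $m$ is not a parent of any $s_i$. Consequently:

$$\text{given }\xi,\text{ the value of }s_1\text{ determines }s_2,\dots,s_j\text{ and the value of }m\text{ under each policy.}\tag{9}$$

Suppose first that $w\leftrightarrow s_1$. Then $k=0$ by minimality, and $m$ has no children because there is no hedge. Run both policies on the same $(\zeta,\xi)$. The two runs have the same $x_S$, which is uniform on $N^{j+2}$ points.

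If the source run is in $E_1$ and the target run is in $E_2$, then Equations (7) and (9) place $x_S$ in a set $\Lambda(\xi)$ of at most $N$ points. The equation for $w$ always places $x_S$ in a set $\Gamma(\zeta)$ of $N^j$ points. We use independence, the bound $\min(a,b)\le\sqrt{ab}$, and the Cauchy–Schwarz inequality. The probability that both runs are in their events is at most

$$\sum_z\min\big\{\Pr(z\in\Lambda)\Pr(z\in\Gamma),\,N^{-j-2}\big\}\le\sqrt{N\cdot N^j\cdot N^{-j-2}}=N^{-1/2}.$$

This gives Equation (8).

Suppose next that $w$ and $s_1$ are not confounded. Then $\{w\}$ is a block, so $P^1$ determines $Q_{\{w\}}$, which equals $N^{-2}$ as in model 1. Fix $\xi$. For $t\in\mathbf Z_N^2$, set $w$ and all $a_i$ to $t$, and solve the equations for $s_1,\dots,s_j,m$. Call the resulting point $c_1(t)$ under the source policy and $c_2(t)$ under the target policy. Put $T_d=\{t:c_d(t)\in E_d\}$.

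A run of the corresponding policy is in $E_d$ only if it equals $c_d(t)$ for some $t\in T_d$. This requires the equation for $w$ to hold at $c_d(t)$, which has probability $N^{-2}$ over $\zeta$. So the conditional probability of $E_d$ is at most $|T_d|/N^2$.

The points $c_1(t)$ and $c_2(t)$ agree on $s_1$. For $t\in T_1\cap T_2$, this common value determines both coordinates of $t$, by Equations (7) and (9). Hence $|T_1|+|T_2|\le N^2+N$, and averaging over $\xi$ gives Equation (8).

*Case 3: a loop, and no hedge.* The variables of the loop do not form a single district, since they would then form a hedge. Let $a_l$ be the first one outside the district of $m$ and $s$. As the loop is shortest, $a_k$ is the only observed parent of $s$.

Let all values lie in $\mathbf Z_N$, and let $U$ be a uniform common latent parent of $m$ and $s$. Put $x_s=U$ in model 1 and $x_s=x_{a_k}-U$ in model 2. Both models have the uniform distribution $P^2$ as a source. In model 2, passing $U$ along the loop gives probability 1 to $E=\{x_s=0\}$.

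To define $P^1$ in model 1, let $m$ be a blurred copy of $U$. Let $a_1,\dots,a_l$ be independent and uniform, and let each later $a_i$ be a blurred copy of its predecessor.

Take any model and policy producing $P^1$. Let $\xi$ consist of the latent parents and the noise of $m,a_1,\dots,a_{l-1}$ and $s$. It determines the source values of $m,a_1,\dots,a_{l-1}$, and also the function $r$ by which $s$ responds to $a_k$. The latent parents and the noise of $a_l$ are independent of $\xi$. So given $\xi$, the law of $x_{a_l}$ is $P^1(x_{a_l}\mid x_m,x_{a_1},\dots,x_{a_{l-1}})$, which is uniform.

In the source, $r(x_{a_l})=x_m$ with probability at least $1-n\delta$. Therefore $r$ is the constant function with value $x_m$, except with probability at most $Nn\delta$. The law of $r$ does not depend on the policy, and $E$ requires $0$ to be in the range of $r$. Hence $\overline{\mathbf P}(E\mid P^1)\le1/N+Nn\delta$.

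*Case 4: a plain split.* Let $x_s\in\mathbf Z_N^2$, and call the sum of its two coordinates the *value* of $s$. All other variables take values in $\mathbf Z_N$. Store a uniform $U$ in a common latent parent of $F$, and an independent uniform $\eta$ in a common latent parent of $s$ and $m$.

In model $d$, the value of each stable variable is a blurred copy of $U$, and $(x_s)_d=\eta$. The two models have the same positive stable kernel, so they share the source $P^2$. In the informed policy, the mutable members of $F$ copy $U$, and $m$ copies $\eta$. Let $E_d$ be the event that all values in $F$ agree and $x_m=(x_s)_d$. Then $\overline{\mathbf P}(E_2\mid P^2)\ge1-n\delta$. Let $P^1$ arise from model 1 by blurring the informed policy, so that $P^1(E_1)\ge1-n\delta$.

In any model that has $P^1$ as a domain, run the source policy and a target policy on the same latent variables and stable noise. There are no directed edges, so $x_s$ is the same in both runs. Let $y$ be the sum of the two outputs of $m$. If the source run is in $E_1$ and the target run is in $E_2$, then $y$ equals the source value of every member of $F$.

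We apply Finner's inequality [5], which was used for causal networks in [15]. It states that if events $B_i$ are determined by independent variables, each of which enters at most $q$ of the events, then $\Pr(\bigcap_iB_i)\le\prod_i\Pr(B_i)^{1/q}$. Here we may take $q=|F|$, because $F\cup\{m\}$ has no common latent parent. Each source value in $F$ is uniform. So the probability that they all equal $y$ is at most

$$\sum_{z\in\mathbf Z_N}\frac1N\Pr(y=z)^{1/|F|}\le N^{-1/|F|},$$

by Jensen's inequality. Thus $\overline{\mathbf P}(E_2\mid P^1)\le n\delta+N^{-1/|F|}$.

In every case, Equation (4) follows for large $N$ and sufficiently small $\delta$. ■

## References

[1] Marina Maciel Ansanelli, Elie Wolfe, and Robert W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

[2] Alexis Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

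[3] John F. Clauser, Michael A. Horne, Abner Shimony, and Richard A. Holt. Proposed experiment to test local hidden-variable theories. *Physical Review Letters*, 23:880–884, 1969.

[4] Robin J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016.

[5] Helmut Finner. A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability*, 20:1893–1901, 1992.

[6] Peter D. Grünwald and A. Philip Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *The Annals of Statistics*, 32:1367–1433, 2004.

[7] Joe Henson, Raymond Lal, and Matthew F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics*, 16:113043, 2014.

[8] Kasra Jalaldoust and Elias Bareinboim. Abduction–deduction entanglement: Domain generalization via representation transplants. arXiv:2605.25156, 2026.

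[9] Kasra Jalaldoust, Alexis Bellot, and Elias Bareinboim. Partial transportability for domain generalization. In *NeurIPS*, 2024.

[10] Linus Kühne, Felix Schur, and Jonas Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

[11] Sanghack Lee and Elias Bareinboim. Characterizing optimal mixed policies: Where to intervene and what to observe. In *NeurIPS*, 2020.

[12] Mingzhou Liu, Xiangyu Zheng, Xinwei Sun, Fang Fang, and Yizhou Wang. Which invariance should we transfer? A causal minimax learning approach. In *ICML*, 2023.

[13] Sara Magliacane, Thijs van Ommen, Tom Claassen, Stephan Bongers, Philip Versteeg, and Joris M. Mooij. Domain adaptation by using causal inference to predict invariant conditional distributions. In *NeurIPS*, 2018.

[14] Marcin Pawłowski et al. Information causality as a physical principle. *Nature*, 461:1101–1104, 2009.

[15] Marc-Olivier Renou et al. Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters*, 123:070403, 2019.

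[16] Mateo Rojas-Carulla, Bernhard Schölkopf, Richard Turner, and Jonas Peters. Invariant models for causal transfer learning. *Journal of Machine Learning Research*, 19(36):1–34, 2018.

[17] Ilya Shpitser and Judea Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[18] Adarsh Subbaswamy, Peter Schulam, and Suchi Saria. Preventing failures due to dataset shift: Learning predictive models that transport. In *AISTATS*, pages 3118–3127, 2019.

[19] Jin Tian and Judea Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

[20] Jin Tian and Judea Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

[21] Thijs van Ommen. Robust causal domain adaptation in a simple diagnostic setting. In *ISIPTA*, 2019.

[22] Hanqing Xiang. Stable blanket with hidden variables and cycles. arXiv:2605.01856, 2026.
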